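# Independent melonic moments of non-melonic random tensor models: where the redundancy ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** At large $N$, the melonic moments of a $\mathrm U(N)^D$ tensor model, $D\ge3$, depend on a single number. We determine how much of this redundancy survives the $1/N$ corrections. Models are formal power series in the couplings, scaled so that the two-point function stays bounded. Put $\lambda=D^D/(D-1)^{D-1}$. Through relative order $N^{-\nu}$, at most $\lambda^{(2+o(1))\nu/(D-2)}$ melonic moments are independent, and a sequence of non-melonic models attains this bound. For melonic models the sharp bound is its square root. Moreover, the melonic moments through order $\nu=O(p\log p)$ determine, as formal series, all couplings of a model of degree at most $2p$. The order $p\log p$ is necessary when all interactions of that degree are present.

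## 1. Introduction

Tensor models generalize matrix models, and their large-$N$ limit is governed by the melonic invariants [BGRR11, BGR12]. The positivity bootstrap has recently been adapted to them [PPS26, LT26]. Its cost grows with the number of unknown moments, so it matters which moments are redundant.

The simplest invariant is $T\cdot\bar T$, and the *melons* arise from it by repeatedly inserting dipoles. There are about $\lambda^p$ melons of degree $2p$, where
$$\lambda=D^D/(D-1)^{D-1}.$$
Pérez Sánchez showed that they all have the same large-$N$ moment, first in melonic models [Pér26a] and then in arbitrary ones [Pér26b]. Smith identified this moment as the $p$-th power of the two-point function, provided the latter is bounded order by order in the couplings [Smi26, Thm. 1.5]. We call such models *admissible*. Both results have a precursor in Gurău's universality theorem [Gur14].

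We ask how far the redundancy extends beyond the leading order. Let $r(\nu)$ be the number of functionally independent coefficients of $N^0,\dots,N^{-\nu}$ among the normalized moments of all melons (Definition 2.1). The results above give $r(0)\le1$. Throughout, $D\ge3$, interactions are connected, and moments are formal series in the couplings.

> **Theorem A.** As $\nu\to\infty$, with $o(1)$ depending only on $D$:
>
> (i) Every admissible model has $r(\nu)\le\lambda^{(2+o(1))\nu/(D-2)}$.
>
> (ii) Equality holds for the model containing all connected invariants of degree at most $2\nu+2$, with the canonical scaling $N^{D-1}$.
>
> (iii) Every admissible melonic model has $r(\nu)\le\lambda^{(1+o(1))\nu/(D-2)}$. Equality holds for the model containing all melons of degree at most $2\nu+2$, with the canonical scaling.

Thus melons are redundant at every order, but non-melonic interactions can square the number of independent ones. For a fixed model, the redundancy eventually yields no reduction in the number of parameters.

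> **Theorem B.** There is a constant $K_D$ such that, in every admissible model of degree at most $2p$ ($p\ge2$), the couplings are formal power series in the melonic moments through order $K_D\,p\log p$.
>
> If the model contains all connected invariants of degree $2p$, then for each $\epsilon>0$ and large $p$ this fails through order $(1-\epsilon)\frac{(D-2)^2}{2\log\lambda}\,p\log p$.

In particular, the corrections to the melonic moments determine all non-melonic moments.

Subleading orders have been studied for melonic models [BGRT14], and Feynman graphs of a given order were classified in [GS16]. We know of no earlier count of the independent melonic moments beyond leading order.

The upper bounds combine the cumulant expansion of [Gur14] with a transposition argument like that of [Smi26, Lem. 3.1]. The lower bounds are constructions. We attach long melonic branches to a melon in such a way that the dominant Wick contractions pair each branch with a mirror image. This rewires the melon into a prescribed non-melonic graph. The dominance of mirror pairings is the mechanism behind the failure of factorization in [GJS25].

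## 2. Tensor models

### 2.1. Tensor measures

Let $T\in(\mathbb C^N)^{\otimes D}$, and let $\mathbb E_0$ be the Gaussian expectation with $\mathbb E_0[T_a\bar T_b]=N^{1-D}\delta_{ab}$. A *model* consists of distinct connected invariants $B_1,\dots,B_m$ and integers $s_j\ge0$. Its expectation is
$$\mathbb E[\,\cdot\,]=\frac{\mathbb E_0[\,\cdot\;e^{-S^{\rm int}}]}{\mathbb E_0[e^{-S^{\rm int}}]},\qquad S^{\rm int}=\sum_{j=1}^m g_jN^{s_j}B_j .$$
Estimates $O(N^a)$ refer to each Taylor coefficient in $g$. Other implied constants may depend on $D$.

The model is *admissible* if every connected vacuum Feynman graph, including its factors $N^{s_j}$, has amplitude at most $N^D$. This is equivalent to $x:=N^{-1}\mathbb E[T\cdot\bar T]=O(1)$ [Smi26, Cor. 5.8]. The canonical scaling $s_j=D-1$ is admissible for all interactions [BGR12].

### 2.2. Observables as graphs

We identify an invariant with its bipartite $D$-coloured graph $G$. It has $2p(G)$ vertices and $\kappa(G)$ components. Exchanging black and white gives its *mirror* $G^*$, the complex conjugate invariant.

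Group the vertices into white-black pairs, called *nodes*. The edges of colour $c$ then join the white vertex of node $i$ to the black vertex of node $\sigma_c(i)$, for a permutation $\sigma_c$. The *incidence graph* joins each node to the $D$ cycles through it. Let $\beta(G)$ be its first Betti number. Its Euler characteristic is
$$\chi(G)=\kappa(G)-\beta(G)=\#\{\text{cycles of }\sigma_1,\dots,\sigma_D\}-(D-1)p(G).$$

A graph is *melonic* if the nodes can be chosen so that $\beta=0$. The nodes are then unique: they are the dipole insertion vertex pairs of [Pér26b]. A *melon* is a connected melonic graph. Rooted melons are $D$-ary trees [BGRR11]. Hence there are $\lambda^pp^{O(1)}$ melons with $p$ nodes, and $\lambda^{k+o(k)}$ melonic graphs with at most $k$ nodes.

For melonic $C$ in an admissible model, Section 3 shows that we may write
$$\langle C\rangle:=N^{-\kappa(C)}\mathbb E[C]=\sum_{i\ge0}m^{(i)}(C)N^{-i},\qquad m^{(i)}(C)\in\mathbb C[[g]].$$

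**Definition 2.1.** Consider the Jacobian $(\partial m^{(i)}(C)/\partial g_j)$, where $i\le\nu$ and $C$ runs over all melons. Let $r(\nu)$ be its rank over the fraction field of $\mathbb C[[g]]$, and let $r_0(\nu)\le r(\nu)$ be its rank at $g=0$.

By the formal inverse function theorem, $r_0(\nu)=m$ holds exactly when the couplings are power series in finitely many of the differences $m^{(i)}(C)-m^{(i)}(C)|_{g=0}$, $i\le\nu$. This is the meaning of Theorem B. The Jacobian is computed from
$$\partial_{g_j}\langle C\rangle=-N^{s_j-\kappa(C)}\operatorname{Cov}(C,B_j),\tag{2.1}$$
where $\operatorname{Cov}(U,V)=\mathbb E[UV]-\mathbb E[U]\mathbb E[V]$.

### 2.3. Wick contractions and Feynman graphs

We regard a Wick contraction $\pi$ of $G$ as an involution of the vertices. A *face* is a cycle alternating between propagators and edges of one colour. Let $f$ be the number of faces, and let $\operatorname{len}(e)$ be the number of propagators on the face through the edge $e$. The Gaussian amplitude of $\pi$ is
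$$N^{f-(D-1)p(G)}=N^{\Phi-(D-2)p(G)/2},\qquad \Phi:=f-\tfrac D2p(G)=\sum_e\Big(\frac1{\operatorname{len}(e)}-\frac12\Big).\tag{2.2}$$
Call $e$ a *tadpole*, *short* or *long* if $\operatorname{len}(e)$ is $1$, $2$ or at least $3$, respectively. Then
$$\Phi\le\tfrac12\#\{\text{tadpoles}\}-\tfrac16\#\{\text{long edges}\}.\tag{2.3}$$
The involution $\pi$ maps a short edge to an edge of the same colour. In the absence of tadpoles, therefore, $\Phi\le0$, with equality exactly when $\pi$ preserves all coloured edges.

To *contract* a partial pairing $\rho$, delete its vertices and weld the edges colourwise. This closes $\operatorname{loops}(\rho)$ faces and leaves a graph $G/\rho$. For a set $\mathcal F$ of white-black pairs, put
$$[G]_{\mathcal F}=\sum_{\rho\subset\mathcal F}(-1)^{|\rho|}N^{\operatorname{loops}(\rho)-(D-1)|\rho|}\,G/\rho .$$
By inclusion-exclusion, replacing $G$ by $[G]_{\mathcal F}$ in a Gaussian expectation *forbids* the propagators in $\mathcal F$. Forbidding all pairs gives the Wick-ordered invariant ${:}G{:}$.

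**Lemma 2.2.** *Let $C$ be melonic, with a set of "core" nodes such that those of each component lie on one cycle of $\sigma_1$. Let $\mathcal F$ consist of all pairs of core vertices and some pairs of adjacent vertices. Then $N^{-\kappa(C)}[C]_{\mathcal F}$ is a $\mathbb Z[1/N]$-combination of terms $N^{-\kappa(C')}C'$, with $C'$ melonic and $p(C')\le p(C)$.*

*Proof.* Contract the white vertex of node $i$ with the black vertex of node $j$. If $i=j$, this deletes a node. Otherwise the two remaining vertices form a new node. For each colour, the cycles through $i$ and $j$ merge if they differ and split if they coincide.

Suppose that $i,j$ lie in different trees of the incidence forest, or on a common cycle. Then this operation joins two trees, folds adjacent edges or splits a vertex. It therefore leaves a forest.

Contract the core pairs of $\rho$ first, which preserves the hypothesis on the core. The remaining pairs stay adjacent, so each lies in one node or on one cycle. Finally, a contraction that closes $a$ faces increases $\kappa$ by at most $D-1-a$. ∎

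## 3. Equivalent correlators at higher orders

Fix an admissible model. For a set $J$ of nodes of $G$, let $G_J$ result from deleting the other nodes from all cycles. Put $\hat G=N^{-\chi(G)}G$.

Invariance gives $\mathbb E[T\otimes\bar T]=xN^{1-D}\mathbb 1$. Let $G^\circ$ be obtained from $G$ by subtracting this mean at every node. Placing $N^{1-D}\mathbb 1$ at a node fixed by $a$ of the permutations deletes that node and gives a factor $N^{a+1-D}$. This matches the change in $\chi$, so
$$\hat G=\sum_Jx^{p(G)-|J|}\,\hat G_J^\circ .\tag{3.1}$$

**Lemma 3.1.** *For every graph $H$ with chosen nodes,*
$$\mathbb E[\hat H^\circ]=O\big(N^{2\beta(H)-(D-2)\lceil p(H)/2\rceil}\big).$$

*Proof.* Write $p=p(H)$, and take a Feynman graph without vacuum components. Replace $H$ by $p$ copies of $T\cdot\bar T$, one on each node. Let $b$ be the number of components of the resulting Feynman graph.

Components containing only one node sum to $\mathbb E[T\otimes\bar T]$, and the centring removes them. Hence $b\le p/2$. Each component is a connected vacuum graph with copies of $T\cdot\bar T$ inserted in its propagators, and each insertion costs $N^{1-D}$. The total exponent of $N$ is thus at most $Db-(D-1)p$.

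We recover $H$ by $p-\chi(H)$ transpositions, each exchanging the ends of two edges of one colour. Each changes $f$ by $\pm1$. At least $b-\kappa(H)$ of them join different components, and these lower $f$. After division by $N^{\chi(H)}$, the exponent is at most
$$Db-(D-1)p+(p-\chi)-2(b-\kappa)-\chi=2\beta-(D-2)(p-b).\qquad∎$$

For melonic $C$ and $H$, let $t_H(C)$ count the sets $J$ with $C_J\cong H$. Equation (3.1) and Lemma 3.1 give the following extension of the redundancy to all orders.

**Proposition 3.2.** *Let $k=2\lfloor\nu/(D-2)\rfloor$. For every melonic $C$,*
$$\langle C\rangle=\sum_{H\text{ melonic},\ p(H)\le k}t_H(C)\,x^{p(C)-p(H)}\,\mathbb E[\hat H^\circ]+O(N^{-\nu-1}).$$

For $\nu=0$ this is the known law $\langle C\rangle=x^{p(C)}+O(1/N)$.

*Proof of Theorem A (i) and (iii).* By Proposition 3.2, every $m^{(i)}(C)$ with $i\le\nu$ is a polynomial in the first $\nu+1$ coefficients of $x$ and of $\lambda^{k+o(k)}$ other series. This proves (i).

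If the $B_j$ are melons, admissibility forces $s_j\le D-1$. Expand both $C$ and $B_j$ in (2.1) by (3.1). Lemma 3.1, applied to $H$, $H'$ and $H\,\dot\cup\,H'$, gives
$$N^{s_j+1}\operatorname{Cov}(\hat H^\circ,\hat H'^\circ)=O\big(N^{D-(D-2)(p(H)+p(H'))/2}\big).$$
Through order $\nu$, only terms in which $H$ or $H'$ has at most $(\nu+D)/(D-2)$ nodes survive. Group the terms by that graph. Each group is the product of a series depending on $C$ and a series depending on $j$, both $O(N^D)$. It contributes rank $O(\nu)$ to the Jacobian, which gives the upper bound in (iii).

For equality, take $P=\sum_jc_jB_j\ne0$, a combination of melons whose largest ones have $n\le\nu/(D-2)+1$ nodes. Its variance is at least that of its top Wick-ordered part. By (2.2), the latter is asymptotic to
$$N^{-(D-2)n}\sum_{p(B_j)=n}|c_j|^2\,\#\operatorname{Aut}B_j .$$
So $N^{D-2}\operatorname{Cov}_0(\bar P,P)$ is not $O(N^{-\nu-1})$. As $\bar P$ is a combination of melons, the columns of the Jacobian at $g=0$ belonging to these $B_j$ are independent. ∎

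Our constructions will use disconnected melonic graphs. These add no information.

**Lemma 3.3.** *Admitting all melonic $C$ in Definition 2.1 changes neither $r(\nu)$ nor $r_0(\nu)$.*

*Proof.* By Proposition 3.2, $x^{-p(C)}\langle C\rangle$ is, through order $\nu$, linear in the vector $(t_H(C))_{p(H)\le k}$. Also $x$ is invertible and is the moment of a melon. It thus suffices to show that the functions $t_H$ are linearly independent on melons. We may assume $k\ge1$.

They are independent on all melonic graphs, by triangularity. Each is a polynomial in the counts $t_A$ of melons $A$ with $p(A)\le k$, by Whitney's argument [Whi32]. Indeed, if $H$ has components $A_i$, then $\prod_it_{A_i}$ is a positive multiple of $t_H$ plus counts of graphs with fewer components. So we need only show that the vectors $(t_A(C))_A$ of melons $C$ are Zariski dense.

Take a path of $2k(n+1)$ nodes, joined by 2-cycles of colours alternately 1 and 2. Attach rooted melons $Y_1,\dots,Y_n$ at the nodes $2k,4k,\dots,2kn$ by 2-cycles of colour 3. The resulting vector has the form $v_0+\sum_iv(Y_i)$. Density follows if the vectors $v(Y)$ span.

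Suppose that $\sum_Aa_Av_A(Y)=0$ for all $Y$, and choose a largest $A$ with $a_A\ne0$. Add a node to one of its cycles, a nontrivial one if $p(A)>1$. Join this node to a new root by a 2-cycle of another colour in $\{1,2\}$, and call the result $Y$.

A *leaf* of $A$ is a node on at most one nontrivial cycle of $A$. Deleting leaves of $A$ keeps $Y$ connected. The alternating sum of $v$ over these deletions counts the connected node sets that contain all leaves of $A$, and hence contain $A$. By maximality the relation gives $a_A=0$, a contradiction. ∎

## 4. Labelled ladders

A *ladder* is a melon whose nodes $1,\dots,n$ are joined consecutively by 2-cycles of colours $c_1,\dots,c_{n-1}\in\{1,2,3\}=\mathbb Z/3$, with $c_t\ne c_{t-1}$. Edges inside a node are *rungs*, and the others are *links*. An interior node has the *sign* $c_t-c_{t-1}=\pm1$. The signs determine the ladder up to a shift of colours.

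Fix $d$ and put $\ell=4d+10$. A *label* is a sequence of $d$ blocks $\delta_i$, each equal to $({-}{+}{-}{+})$ or $({-}{+}{+}{+})$. A *segment* with this label is the subgraph on $\ell$ consecutive nodes with signs
$$+\;\;({-}{+}^7)\;\delta_1\cdots\delta_d\;\;+ .$$

A *probe* of colour $c$ is a ladder made of 100 segments, a middle node of sign $+$, and 100 further segments. The signs of its two end nodes are ignored. We shift the colours so that the middle node has a rung of colour $c$, and cut this rung into two external half-edges. The two middle vertices are the *terminals*, and the two groups of segments are the *wings*.

A *copy* of a segment is its image under an injective map that preserves coloured edges, regardless of parity.

**Lemma 4.1.**

*(a) A graph with $p$ nodes contains copies of segments of at most $12p$ labels.*

*(b) A copy of a segment inside a probe coincides, node by node and in order, with a segment of the same label.*

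*(c) Let a vertex set $Z$ of a probe meet both wings, and let $z$ count the edges leaving $Z$, external ones included. Then $z\ge2$. If $z=2$, then $Z$ is the whole probe. If $z=3$, then $Z$ misses exactly one vertex, a terminal.*

*All this remains true if one rung is removed from an end node.*

*Proof.* (a) Choose the image of one vertex of the first node, a rung colour in $\{1,2,3\}$ there, and the first link colour. There are at most $2p\cdot6$ choices. The two images of an interior node are joined by exactly one of the colours $1,2,3$. Together with the previous link colour, this determines the next one. Hence the label is determined.

(b) Ignore multiple edges. Squares map to squares, and two squares of a ladder can only share a rung. So nodes map to consecutive nodes. Reversing their order would turn $++$ into $--$, which occurs in no probe. A run of seven plus signs occurs only just before a label, which fixes the alignment.

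(c) The links and one rung at each end form a Hamiltonian cycle, the *perimeter*. Suppose that $Z$ is not everything and $z\le3$. Then $Z$ is an arc of the perimeter. Since it meets both wings, it contains a terminal. This accounts for three edges, so $Z$ misses the other terminal and no further rung leaves $Z$.

The arc contains both perimeter neighbours of its terminal. Their rung partners are the perimeter neighbours of the other terminal, so $Z$ contains these too. Thus $Z$ misses only that terminal. ∎

Suppose that a graph contains disjoint mirror subgraphs $X$ and $X^*$. Let $Z$ be the set of vertices $v$ of $X$ with $\pi(v)=v^*$, and let $z$ edges leave $Z$. To *zip* $X$ is to contract these propagators.

Each edge inside $Z$ closes a face with its mirror, and the number of edges drops by $D|Z|$. After zipping several such pairs, (2.2) therefore gives
$$\Phi=\Phi'-\tfrac12\sum z+\gamma .\tag{4.1}$$
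Here $\Phi'$ belongs to the remaining graph, and $\gamma$ counts any further faces that were closed. An edge of $X$ from $Z$ to a vertex $v\notin Z$ becomes a *bridge* $vv^*$. A bridge is never a tadpole.

## 5. Independent correlators in non-melonic models

We now prove Theorem A (ii). Fix a large integer $h$, and let $d=\lceil\log_2(4800h)\rceil$. By Lemma 4.1(a) and averaging, there are 200 distinct labels such that at least half of the melons with $h$ nodes contain no copy of a segment with any of these labels. Number these melons $1,\dots,M$, so that $M\ge\lambda^hh^{-O(1)}$.

Take the probe of colour 2 with these labels. Open melon $y$ at an edge and insert it into a fixed rung of the first node of the probe. We call the result the *branch* $X_y$, and the inserted melon its *cargo*.

The *core* is a ring of $q=6L+1$ nodes, in which $\sigma_1$ is one cycle and the other permutations are trivial. For
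$$w=(y_1,\dots,y_L;\,y'_1,\dots,y'_L)\in\{1,\dots,M\}^{2L},$$
insert $X_{y_i}$ into the colour-2 edge of node $3i$, and $X^*_{y'_i}$ into that of node $3(L+i)$. This gives a melon $C_w$. Let $F_w=[C_w]_{\mathcal F}$ forbid all core pairs and all adjacent pairs.

For $\tau\in\operatorname{Sym}(L)$, let $R_\tau$ be the ring in which $\sigma_2$ exchanges $3i$ and $3(L+\tau(i))$ for every $i$. Put $A_{w\tau}=1$ if $y'_{\tau(i)}=y_i$ for all $i$, and $A_{w\tau}=0$ otherwise.

**Proposition 5.1.** *With $\mu=L+(D-2)(p(C_w)+q)/2$,*
$$\mathbb E_0[F_w\,{:}R_\tau^*{:}]=N^{-\mu}\big(A_{w\tau}+O(1/N)\big).$$

*Proof.* Let $\pi$ be an allowed contraction. Two branches form a *couple* if they are mirror images and $\pi$ pairs each vertex with its mirror, except possibly one terminal. Zip all couples. Each has $z\ge2$, with equality only if no terminal is left over, and $\gamma=0$.

From now on, lengths refer to the remaining graph. It has no tadpoles, because each edge is an original edge, a bridge, or an edge between core vertices. Let $n$ be the number of uncoupled branches. We claim that $\Phi'<-n/2$ if $n>0$.

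Call an uncoupled branch *light* if it is incident with at most three long edges. In each wing of a light branch, at least 97 segments have only short edges, and $\pi$ maps each of them to a copy.

*Step 1: where the copies lie.* Each uncoupled branch has four *junction* edges: two external edges and two edges attaching its cargo. A copy that uses no junction edge lies in a probe, in a cargo, in $R_\tau^*$, or in the core with its leftover terminals.

Cargoes are excluded by the choice of labels. The last two graphs are a cycle of colours 1 and 3 with possibly subdivided chords, attached at nodes at least three apart. Ignoring multiple edges, their only squares consist of two chords and two rungs. These squares are disjoint, so these graphs contain no segment.

By Lemma 4.1(b), the copy is thus the corresponding segment of a probe. This probe belongs to another branch, since the two vertices of a node cannot be paired. We then call the segment *aligned*.

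*Step 2: a light branch has a wing with no aligned segment.* Suppose that its wings contain segments aligned with branches $b_1$ and $b_2$. Let $Z_i$ be the set of its probe vertices that are paired into the corresponding node of $b_i$. Probe edges leaving $Z_i$ are long. So are external edges at $Z_i$, since core pairs are forbidden.

Assume first that $b_1\ne b_2$. By Lemma 4.1(c), neither of the disjoint sets $Z_1,Z_2$ meets both wings. At least two perimeter edges leave each of them, so some perimeter edge must join $Z_1$ to $Z_2$. One of the sets then contains a terminal, which gives a long external edge. Only two perimeter edges can now be long, so $Z_1$ and $Z_2$ partition the perimeter. But then both external edges are long, and there are four long edges.

Assume next that $b_1=b_2$. By Lemma 4.1(c), $Z_1$ is the whole probe except possibly a terminal, and at least two long edges leave it. So at most one edge incident with the cargo is long. Melons have no cut edge, so each cargo vertex is reached from the probe along short edges.

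Following such paths, $\pi$ maps the cargo into that of $b_1$. The image cannot re-enter the probe of $b_1$, whose attaching vertices are already paired. The cargoes have equal size, so this map is a bijection. It preserves all edges but possibly one, and hence, by regularity, all of them. The two branches form a couple, a contradiction.

*Step 3: counting.* Each light branch has at least 97 segments whose copies use a junction edge. Different copies are disjoint, so at most $4n/97$ branches are light. There are thus at least $4(n-4n/97)>3n$ long edges, and (2.3) proves the claim.

There are $L-n/2$ couples, so (4.1) gives $\Phi\le-L$. Equality requires that all branches be completely zipped and that $\pi$ identify the resulting core with $R_\tau$. Such an isomorphism is a rotation of the ring preserving $\{3,6,\dots,6L\}$, hence the identity. Exactly $A_{w\tau}$ contractions have these properties. Now apply (2.2). ∎

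Wick ordering produces disconnected graphs, which are not among our interactions. The next lemma replaces them by connected ones.

**Lemma 5.2.** *Let $1\le p(G)\le q$ and $j\ge1$. There is a combination $\tilde G$ of connected graphs with at most $q+8(q+j)$ nodes, whose coefficients are polynomials in $N$ of degree at most $q+j$, such that*
$$\|G-\tilde G\|_{L^2(\mathbb E_0)}=O(N^{(D+2)q-j/5}).$$

*Proof.* Take the ladder of eight nodes with links alternately of colours 2 and 3. Cut the colour-1 rung at both ends and multiply by $N$. This gives a Hermitian operator $Q$ on $\mathbb C^N\otimes\mathbb C^N$. In its expansion as in (3.1), with $x=1$, the term without nodes is the identity.

We have $\operatorname{Tr}Q^{2n}=N^2\hat H$, where $H$ consists of two cycles of $\sigma_1$ joined by $2n$ paths of eight nodes. Therefore $\operatorname{Tr}(Q-1)^{2n}=N^2\sum_J\hat H_J^\circ$, summed over the sets $J$ that meet every path. Since $\beta(H_J)\le|J|/8$ and $|J|\ge2n$, Lemma 3.1 gives
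$$\mathbb E_0\operatorname{Tr}(Q-1)^{2n}=O(N^{2-n/2}).$$
So the operator norm of $1-Q$ is $O(N^{-1/5})$ in every $L^s$, $s<\infty$.

Order the components of $G$. For each two consecutive ones, mark a point on a colour-1 edge of each. An operator on $\mathbb C^N\otimes\mathbb C^N$ can be inserted at this pair of points, and inserting identities returns $G$.

Define $\tilde G$ by inserting $Q(1-Q)^{j_i}$ at the $i$-th pair and summing over $\sum_ij_i\le j$. All resulting graphs are connected. The sum is a truncated geometric series, so every term of $G-\tilde G$ has more than $j$ factors $1-Q$. Such a term involves at most $(D+2)q$ index sums, and Hölder's inequality gives the bound. ∎

*Proof of Theorem A (ii).* No tadpoles occur in $\mathbb E_0|F_w|^2$, so $\|F_w\|_2=O(N^{-(D-2)p(C_w)/2})$.

The invariant ${:}R_\tau^*{:}$ has mean zero, and it is a combination of graphs with coefficients of degree at most $q$ in $N$. Drop its constant term and apply Lemma 5.2 with $j=5(2D+3)q$ to the others. We obtain a combination $P_\tau$ of connected graphs with $O(L)$ nodes and coefficients of degree $O(L)$. These constants do not depend on $h$. By Proposition 5.1 and the Cauchy-Schwarz inequality,
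$$\operatorname{Cov}_0(F_w,P_\tau)=N^{-\mu}\big(A_{w\tau}+O(1/N)\big).$$

By Lemma 2.2 and (2.1), there is $a=O(L)$ such that $N^{-a}\operatorname{Cov}_0(F_w,P_\tau)$ is a $\mathbb C[1/N]$-bilinear combination of the series $\partial_{g_j}\langle C\rangle|_{g=0}$. Note that
$$\mu+a=L\big((D-2)h+O(\log h)\big).$$
Given $\nu$, take $L$ maximal with $\mu+a\le\nu$. For large $h$, all graphs in $P_\tau$ then belong to the model.

The columns of $A$ are images, under one linear map, of combinations of the columns of the Jacobian and their shifts by $N^{-1},\dots,N^{-\nu}$. Lemma 3.3 therefore gives
$$\operatorname{rank}A\le(\nu+1)\,r_0(\nu).$$
These columns are the permutation operators on $(\mathbb C^M)^{\otimes L}$. By Schur-Weyl duality,
$$\operatorname{rank}A=\int_{\mathrm U(M)}|\operatorname{Tr}U|^{2L}\,dU\ge c_M(M/2)^{2L},$$
where $c_M>0$ is the Haar measure of $\{|\operatorname{Tr}U|\ge M/2\}$. Hence
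$$\liminf_{\nu\to\infty}\frac{\log r(\nu)}\nu\ge\frac{2h\log\lambda-O(\log h)}{(D-2)h+O(\log h)}.$$
Letting $h\to\infty$ finishes the proof. ∎

## 6. Recovering a model from its melonic moments

Fix $p$, and put $d=\lceil\log_2(212Dp)\rceil$ and $\eta=1/(100\ell)$. Let $B$ be any graph, possibly disconnected, with $1\le q=p(B)\le p$. We build a melonic graph that imitates $B^*$.

Choose nodes $1,\dots,q$ for $B^*$. For every edge $e$ of $B^*$, take a probe $X_e$ of the colour of $e$. Call its black terminal $o_e$ and its white terminal $u_e$. By Lemma 4.1(a), we can choose all $200Dq$ labels distinct and such that no segment has a copy in $B$.

The graph $C_B$ consists of the vertices of $B^*$, called the core, and of all probes $X_e$ and $X_e^*$. For a node $i$ and a colour $c$, let $e$ and $e'$ be the colour-$c$ edges of $B^*$ at the white and black vertices of $i$. Add the colour-$c$ edges
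$$(\text{white }i)\text{–}o_e,\qquad u_e\text{–}u_{e'}^*,\qquad o_{e'}^*\text{–}(\text{black }i).$$
The middle edge is *inner* and the other two are *outer*.

The graph $C_B$ is melonic, has one core node in each component, and satisfies $p(C_B)=O(p\log p)$. Let $F_B=[C_B]_{\mathcal F}$ forbid all core pairs and all pairs joined by a probe edge or an outer edge.

Zipping all probes completely turns the core into $B^*$. The inner edges then close one face for each cycle of the permutations of $B^*$. Let $\gamma_0$ be the number of these cycles, and put $\Phi_0=\gamma_0-Dq$.

**Proposition 6.1.** *For every graph $B'$, each contraction in $\mathbb E_0[F_B\,{:}B'{:}]$ satisfies*
$$\Phi\le\Phi_0+\eta\,\big(p(B')-q\big).$$
*Equality holds for some contraction if and only if $B'\cong B$.*

*Proof.* Zip each $X_e$ with $X_e^*$, with zipped set $Z_e$ and $z_e$ edges leaving it. Lengths again refer to the remaining graph.

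Call $e$ *imperfect* if $Z_e$ is not the whole probe, and *broken* if $Z_e$ is disjoint from a wing. Let $n$ and $n_b$ be the numbers of such edges, and let $z$ be the sum of $z_e$ over imperfect $e$. Lemma 4.1(c) gives $n\le z/3+n_b$.

The remaining graph has the following edges:

- edges of $B'$, edges of $B^*$ between core vertices, and edges inside a probe;
- bridges and outer edges;
- welded inner edges, which join each unzipped $u_e$ to $u_{e'}^*$, where $u_{e'}$ is the previous unzipped terminal on its cycle.

Call the edges of the last two items *special*. There are at most $z+3n$ of them. Only inner edges can be tadpoles.

*Step 1: the cost of imperfect probes.* Let $\iota_e\le2$ count the vertices among $u_e,u_e^*$ that lie on a tadpole. Equations (4.1) and (2.3) give
$$\Phi-\Phi_0\le-(\gamma_0-\gamma)+\sum_{e\text{ imperfect}}\Big(1-\frac{z_e}2+\frac{\iota_e}4\Big)-\frac16\#\{\text{long edges}\}.$$
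For broken $e$, the summand is at most $3/2-z_e/12$. For unbroken $e$ we have $z_e\ge3$, and the summand is at most $-z_e/12$ unless $z_e=3$ and $\iota_e=2$.

In that exceptional case the summand is zero. By Lemma 4.1(c), $u_e$ is the only unzipped vertex, so two bridges join it to $u_e^*$. Moreover $\pi(u_e)=u_{e'}^*$ and $\pi(u_e^*)=u_{e''}$, where $e'$ and $e''$ are the unzipped neighbours of $e$ on its cycle.

If $e'\ne e''$, both bridges are long, which contributes $-1/3$. If $e'=e''$, the cycle has exactly two unzipped terminals. Its contribution $-1$ to $-(\gamma_0-\gamma)$ then gives $-1/2$ to each. In both cases we gain at least $z_e/12=1/4$.

Call a segment of $X_e$ or $X_e^*$ *free* if none of its vertices is zipped. Let $s_1$ free segments contain a long edge. Bridges are not segment edges, so we have shown
$$\Phi-\Phi_0\le-\frac z{12}+\frac32n_b-\frac{s_1}6 .\tag{6.1}$$

*Step 2: the other free segments.* The involution $\pi$ maps each of them to a copy. Let $s_2$ of these copies use a special edge. The copies are disjoint, so
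$$s_2\le z+3n\le2z+3n_b .$$

Any other copy lies in $B'$, in $B^*$ or in a probe. The choice of labels excludes $B^*$. In a probe, Lemma 4.1(b) would make it the segment itself or its mirror. The first is forbidden, and the second means that the segment is zipped. So the remaining $s_3$ copies lie in $B'$.

Each broken edge provides 200 free segments, whence $s_1+s_2+s_3\ge200n_b$.

*Step 3: comparing degrees.* There are no propagators within the core or within $B'$. Hence $2q-2p(B')$ equals the number of probe vertices paired with the core, minus the number paired with $B'$.

A probe vertex paired with the core is a terminal of an imperfect probe, lies in one of the $s_1+s_2$ segments above, or lies in a partly zipped segment. There are at most $2z$ partly zipped segments. Each segment has $2\ell$ vertices, so
$$\frac{q-p(B')}\ell\le s_1+s_2+2z+n-s_3\le2s_1+7z-193n_b .$$
Divide by 100 and add (6.1):
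$$\Phi-\Phi_0+\eta\,\big(q-p(B')\big)\le-\frac z{75}-\frac{43}{100}n_b .$$
The right side is negative if $n>0$.

If $n=0$, the remaining graph is $B^*\,\dot\cup\,B'$, and all propagators run between its two parts. Then $p(B')=q$ and $\Phi=\Phi_0+\Phi'\le\Phi_0$. Equality holds exactly when $\pi$ induces an isomorphism between $B$ and $B'$. ∎

*Proof of Theorem B.* Let $P=\sum_jc_jN^{s_j}B_j$, with complex $c_j$ not all zero. Expand
$$P-\mathbb E_0P=\sum_{1\le p(B')\le p}a_{B'}(N)\,{:}B'{:}\,.$$
The Laurent polynomials $a_{B'}$ are not all zero, since the largest graphs of $P$ keep their coefficients. Choose $B$ to maximize
$$\deg a_{B'}-\tfrac{D-2}2\,p(B')+\eta\,p(B').$$

By (2.2) and Proposition 6.1, the highest power of $N$ in $\operatorname{Cov}_0(F_B,P)$ comes only from $B'=B$. All contractions producing it have the same coefficient, so $\operatorname{Cov}_0(F_B,P)\ne0$.

By Lemma 2.2, some melonic $C$ with $p(C)=O(p\log p)$ has $\operatorname{Cov}_0(C,P)\ne0$. Every exponent of $N$ in $N^{-\kappa(C)}\operatorname{Cov}_0(C,P)$ is at least $-D(p(C)+p)$. Thus, for $\nu\ge K_D\,p\log p$, the vector $(c_j)$ is not in the kernel of the Jacobian at $g=0$. By Lemma 3.3, $r_0(\nu)=m$.

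For the converse, take $\sigma_1$ trivial, $\sigma_2$ a fixed $p$-cycle, and the other permutations arbitrary. This gives at least $(p!)^{D-2}/p$ non-isomorphic connected graphs. If the model contains them all, then $\log m\ge(1-o(1))(D-2)\,p\log p$. Theorem A (i) gives $r(\nu)<m$ in the stated range. ∎

## 7. Conclusion

At any fixed order in $1/N$, finitely many melonic moments control all the others, and Theorem A gives the optimal exponential rate for their number. The leading order shows no difference between melonic and non-melonic models in this respect, but the corrections do. By order $p\log p$ the melonic moments encode every coupling of degree at most $2p$.

All statements concern formal expansions, and we make no claim about convergent integrals at large coupling. We have not determined the optimal constant in Theorem B.

## Table of notation

| Symbol | Meaning |
|---|---|
| $p(G)$, $\kappa(G)$ | numbers of nodes and of components |
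| $\beta(G)$, $\chi(G)$ | Betti number and Euler characteristic of the incidence graph |
| $G^*$, $G^\circ$, $\hat G$ | mirror, centred and normalized invariant |
| $[G]_{\mathcal F}$, ${:}G{:}$ | $G$ with some, or all, self-contractions forbidden |
| $x$ | normalized two-point function |
| $r(\nu)$, $r_0(\nu)$ | rank of the melonic Jacobian, generically and at $g=0$ |
| $\Phi$ | number of faces minus half the number of coloured edges |
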